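# Spatial Regression with PDE Penalization at High Péclet Number: Minimax Rates with Known and Unknown Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a bounded field in dimension $d=2,3$ from $n$ values observed with Gaussian noise at uniformly random points. The field solves a diffusion-transport-reaction equation with homogeneous Dirichlet conditions and an unknown forcing term bounded in $L^2$. The diffusivity $1/\mathrm{Pe}$ is a known constant, and the velocity is divergence-free, with size and Lipschitz constant at most one. We determine the minimax risk for each velocity, up to constants independent of the velocity, of $n$, and of $\mathrm{Pe}\ge1$. Our main result is that the velocity need not be known: one estimator, which selects the transport term of its penalty from the data, attains all these risks simultaneously, with no logarithmic loss. When the inverse speed has bounded integral, it reaches a fixed accuracy with order $\mathrm{Pe}^{(d-1)/2}$ observations, whereas linear smoothers that ignore the velocity need order $\mathrm{Pe}^{d/2}$. For every Hölder exponent below one, ignorance of the velocity costs a power of $\mathrm{Pe}$. We make no claim of computational efficiency.

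**Key words.** nonparametric regression, PDE penalization, dominant transport, minimax adaptation, metric entropy

**AMS subject classifications.** 62G08, 62C20, 35B25, 41A46

## 1. Introduction

This work concerns the recovery of a field, such as the concentration of a pollutant carried by wind or water, from pointwise noisy measurements. We ask how many measurements are saved by knowing that the field obeys a transport equation with small diffusion, and how much of the saving survives when the velocity is unknown.

Spatial regression with PDE penalization (SR-PDE) was introduced in [3] and analyzed by Azzimonti, Nobile, Sangalli, and Secchi in [2]. It adds to the least squares criterion the squared $L^2$ misfit of a diffusion-transport-reaction equation. The analysis in [2] assumes known coefficients and stresses the importance of specifying them correctly. It bounds the bias and leaves open the behavior as the sample grows.

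Rates of convergence were later obtained in [1], and in [7] for related inverse source problems. Kernel formulations are studied in [11]. Doumèche [10] finds minimax rates for elliptic and, up to logarithms, hyperbolic equations with constant coefficients, under an additional Sobolev constraint. In these results the operator is fixed and known, and the constants depend on it. In an elliptic operator, transport is then a lower order term that does not affect the rate. Such bounds do not describe a large Péclet number $\mathrm{Pe}$, where transport dominates. Procedures that estimate parameters of the penalty from the data are developed in [5, 18], and rates for penalized recovery of unknown coefficients, at fixed ellipticity, are proved in [16].

We work with bounded fields, constant diffusivity, Dirichlet conditions, uniformly random locations, Gaussian noise, and divergence-free velocities in a Lipschitz ball. Stagnation points, closed or chaotic streamlines, and flow through the boundary are all allowed. Theorem 1 gives the minimax risk for each velocity in terms of an explicit integral. In the plane, if the inverse speed has bounded integral, the risk is of order $(\sqrt{\mathrm{Pe}}/n)^{4/7}$ for $\sqrt{\mathrm{Pe}}\le n\le \mathrm{Pe}^4$. The familiar exponent $2/3$ appears only beyond this range. Theorem 2, our main result, shows that the same risk is attained without knowing the velocity. Theorems 3 and 4 show that this is impossible for linear smoothers, and impossible for any estimator if Lipschitz continuity is weakened to Hölder continuity.

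A direct count suggests that Theorem 2 should be false. The fields have gradients of order $\sqrt{\mathrm{Pe}}$, so the velocity seems to be needed with accuracy $\mathrm{Pe}^{-1/2}$. Describing a Lipschitz field to that accuracy takes order $\mathrm{Pe}^{d/2}$ bits, which would cancel the whole gain. We show that it suffices to describe the streamlines, and that this takes one dimension fewer. Two velocities with nearby streamlines may give very different misfits to the same field, but a small deformation of the field compensates for the difference.

Several ingredients are borrowed. The different length scales along and across streamlines are classical in singular perturbation theory [17]. Penalization by code length follows [4]. Coding a geometric flow on a dyadic partition and selecting it from the data is the idea of bandlet estimation [9], and regression with unknown level sets is studied in [13]. Those works concern classes defined by smoothness. To our knowledge, neither the risk for a variable velocity uniformly in $\mathrm{Pe}$ nor adaptation to that velocity has been established before.

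Section 2 sets up the model. Section 3 proves well-posedness and an oracle inequality, and section 4 treats a known velocity. Section 5 constructs the estimator for an unknown velocity, whose risk is bounded in section 6. Section 7 contains the two impossibility results, and section 8 lists open questions.

## 2. Field estimator for a given velocity

**Assumption 1.** The bounded domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a Lipschitz polygon or polyhedron, or is of class $C^2$.

**Assumption 2.** We observe $z_i=f_0(p_i)+\xi_i$, $i=1,\dots,n$. The points $p_i$ have the uniform distribution $\mu$ on $\Omega$, the errors are $\mathcal N(0,\sigma^2)$ with known $\sigma>0$, and all these variables are independent.

Unless stated otherwise, $c$, $C$, and the constants in $\lesssim$ and $\asymp$ depend only on $\Omega$ and $\sigma$. We write $\|\cdot\|$, $\|\cdot\|_\mu$, and $\|\cdot\|_n$ for the $L^2$ norms of Lebesgue measure, of $\mu$, and of the empirical measure. The risk is $R(\hat f,f_0)=\mathbb E\|\hat f-f_0\|^2$, and $[f]$ is the truncation of $f$ to $[-1,1]$. We let $\varrho_\gamma$ be a radial mollifier of radius $\gamma$, and $t_0\le 1/256$ a sufficiently small positive constant depending only on $d$.

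Put $\omega(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$ and $S_\eta=\{x\in\Omega:\omega(x)<\eta\}$. We use Assumption 1 through three consequences.

- (D1) Every ball centered in $\bar\Omega$ with radius $r\le2(1+\operatorname{diam}\Omega)$ contains a ball of radius $cr$ lying in $\Omega$.
- (D2) $|S_\eta|\le C\eta$.
- (D3) For $0<\eta\le1$ there is a field $\nu_\eta$, with $|\nu_\eta|\le1$ and Lipschitz constant $C\eta^{-1/2}$, that equals $\nabla\omega$ on $S_\eta$ outside a set of measure $C\eta^{3/2}$.

For a $C^2$ domain, (D3) holds because $\nabla\omega$ is Lipschitz near the boundary. For a polygon or polyhedron, remove from $S_\eta$ the points within $C\sqrt\eta$ of the relative boundaries of the faces. On the rest, $\nabla\omega$ is the inner normal of the nearest face, and the pieces belonging to different faces are $\sqrt\eta$ apart. A Lipschitz extension gives $\nu_\eta$.

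Let $\varepsilon=1/\mathrm{Pe}\in(0,1]$ be known, put $\ell=\sqrt\varepsilon$, and define
$$
L_b=-\varepsilon\Delta+b\cdot\nabla+1,\qquad 
\mathcal B=\{b:\mathbb R^d\to\mathbb R^d:\ \operatorname{div}b=0,\ |b|\le1,\ \operatorname{Lip}b\le1\}.
$$
On an open set $U\subset\Omega$, the operator $L_b$ has domain $D(U)=\{f\in H^1_0(U):\Delta f\in L^2(U)\}$. These functions lie in $H^2_{\rm loc}(U)$, so they are continuous in $U$. We extend them by zero. For bounded divergence-free $b$, Lipschitz $q$, and $f\in D(U)$, integration by parts gives
$$
\int_U qf\,L_bf=\int_U q\,(f^2+\varepsilon|\nabla f|^2)+\varepsilon\int_U f\,\nabla q\cdot\nabla f-\frac12\int_U(b\cdot\nabla q)f^2. \tag{2.1}
$$
In particular, $\|f\|\le\|L_bf\|$ and $\ell\|\nabla f\|\le\|L_bf\|$. The prior information is that $f_0$ belongs to
$$
\mathcal F_b=\{f\in D(\Omega):\ \|L_bf\|\le1,\ |f|\le1\}.
$$

For $0<t\le1$ we always write $\delta=\sqrt{\varepsilon t}$, and we set
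$$
V^b_t(x)=\delta^{d-1}\bigl(\delta+t|b(x)|\bigr),\qquad \Psi_b(t)=\int_\Omega\frac{d\mu}{1+nV_t^b}. \tag{2.2}
$$
Up to constants, $V_t^b(x)$ is the volume of the plume emitted from $x$ during a time $t$. Let $t_b\in(0,1)$ be the unique solution of
$$
t_b^2=\Psi_b(t_b). \tag{2.3}
$$
We will show that $t_b^2$ is the minimax rate. For $s\le t$ the definitions give
$$
(s/t)^{(d+1)/2}V^b_t\le V^b_s\le (s/t)V^b_t,\qquad |V^b_t(x)-V^b_t(x')|\le V^b_t(x)\,|x-x'|/\ell. \tag{2.4}
$$
Hence $\Psi_b(t)\asymp t_b^2$ when $t\asymp t_b$. Since $V^b_t\le2\ell^{d-1}t$, equation (2.3) also gives
$$
1\le \ell^{1-d}\le 3n\,t_b^3\qquad\text{if }t_b\le1/2. \tag{2.5}
$$

Let $U_{b,t}=\{x\in\Omega:nV^b_t(x)>1\}$.

**Problem 1.** With $L=L_b$ on $U_{b,t}$, minimize over the domain of $L^{d-1}$ the functional
$$
J_{b,t}(f)=\frac1n\sum_{i=1}^n\bigl(z_i-f(p_i)\bigr)^2+t^2\bigl\|L(I+tL)^{d-2}f\bigr\|^2,
$$
and let $\hat f_{b,t}$ be the minimizer truncated to $[-1,1]$.

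For $d=2$ and $U_{b,t}=\Omega$, this is the functional of [2] with $\lambda=t^2$. The estimate is set to zero where plumes are too small to contain an observation on average. The extra factor for $d=3$ avoids a logarithm in Lemma 1.

## 3. Well-posedness and oracle inequality

By (2.1) and the Lax–Milgram theorem, $L$ has a compact inverse on $L^2(U_{b,t})$, and $e^{-\tau L}$ and $(I+tL)^{-1}$ are contractions. Put
$$
G=G_{b,t}=(tL)^{-1}(I+tL)^{2-d}.
$$
As in [2], we use the misfit as the unknown: $J_{b,t}(Gg)=\|z-Gg\|_n^2+\|g\|^2$. By interior regularity, each map $g\mapsto Gg(x)$ is a bounded linear functional. Problem 1 therefore has a unique solution. For $f\in D(U_{b,t})$, the choice $g=tLf$ gives
$$
\|Gg-f\|+\|g\|\le2t\|Lf\|. \tag{3.1}
$$

**Lemma 1.** *For $b\in\mathcal B$ and $0<t\le1$, the operator $G:L^2(U_{b,t})\to L^2(\mu)$ satisfies $\log\det(I+G^*G)\le C_1n\Psi_b(t)$, where $C_1$ depends only on $\Omega$.*

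*Proof.* Write $U=U_{b,t}$. Let $\Phi$ be the flow of $-b$, and let $P_\tau$ be the transition density of $dX=-b(X)\,d\tau+\sqrt{2\varepsilon}\,dW$ on $\mathbb R^d$. The kernel of $e^{-\tau L}$ lies between $0$ and $P_\tau$. Nash's bound $P_\tau\le C(\varepsilon\tau)^{-d/2}$ holds with a constant independent of the divergence-free drift [6, 15].

Gronwall's inequality gives $|X_\tau-\Phi_\tau X_0|\le e^\tau\sqrt{2\varepsilon}\max_{[0,\tau]}|W|$. The same holds for the adjoint diffusion, which has drift $b$. In the formula
$$
P_\tau(x,x')=\int P_{\tau/2}(x,z)P_{\tau/2}(z,x')\,dz,
$$
each $z$ is at distance at least $\frac12e^{-\tau/2}|\Phi_\tau x-x'|$ from one of $\Phi_{\tau/2}x$ and $\Phi_{-\tau/2}x'$. Use the Gaussian tail bound for the corresponding factor and Nash's bound for the other. For $\tau\le1$ this gives
$$
P_\tau(x,x')\le C(\varepsilon\tau)^{-d/2}\exp\bigl(-c|\Phi_\tau x-x'|^2/(\varepsilon\tau)\bigr).
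$$

For $s<1$ let $A=(8/s)\int_{s/8}^{s/4}e^{-\tau L}d\tau$. On $0\le\tau\le1/4$, the point $\Phi_\tau x$ advances in the direction $-b(x)$ with speed at least $|b(x)|/2$. Integrating in $\tau$, the kernel of $A$ is at most
$$
C(\varepsilon s)^{-d/2}\min\{1,\sqrt{\varepsilon s}/(s|b(x)|)\}\le C/V^b_s(x).
$$
Its integral in $x'$ is at most one, so $\|A\|_{\rm HS}^2\lesssim\int_U1/V^b_s$.

If $L^{-1}$ has $k$ singular values above $s$, then $s\|Lf\|\le\|f\|$ on a subspace of dimension $k$. On this subspace $\|f-Af\|\le(s/4)\|Lf\|\le\|f\|/4$. Thus $k\le2\|A\|_{\rm HS}^2$. No singular value exceeds one.

Let $N=\int_U1/V^b_t$, so that $N\lesssim n\Psi_b(t)$. By (2.4), the number $m(u)$ of singular values of $(tL)^{-1}$ above $u$ satisfies
$$
m(u)\lesssim N/u\quad(u\ge1),\qquad m(u)\lesssim Nu^{-(d+1)/2}\quad(u\le1).
$$
For $d=2$, the counting function $m_G$ of $G$ equals $m$. For $d=3$ we also have $G=(tL)^{-2}(I-(I+tL)^{-1})$, whence
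$$
m_G(u)\le\min\{m(u),\,2m(\sqrt{u/2})\}\lesssim N/u.
$$
In both cases $\log\det(I+G^*G)=\int_0^\infty 2u(1+u^2)^{-1}m_G(u)\,du\lesssim N$. Normalizing the measure changes only the constant. ∎

The next lemma is a model selection bound in the spirit of [4]. Consider countably many bounded functions $a_j$ and Hilbert–Schmidt operators $G_j$ from Hilbert spaces to $L^2(\mu)$, given by $G_jg(x)=\langle g,k_j(x)\rangle$. Put $\Delta_j=\det(I+G_j^*G_j)$, and take weights $W_j$ with $\sum_j\Delta_je^{-W_j}\le1$. Let $(\hat\jmath,\hat g)$ minimize
$$
\|z-a_j-G_jg\|_n^2+\|g\|^2+16\sigma^2W_j/n.
$$
A minimizer exists because only finitely many weights lie below any bound.

**Lemma 2.** *If $|f_0|\le1$, then $\hat f=[a_{\hat\jmath}+G_{\hat\jmath}\hat g]$ satisfies*
$$
R(\hat f,f_0)\lesssim \mathcal E:=\inf_{j,g}\Bigl\{\|a_j+G_jg-f_0\|^2+\|g\|^2+\frac{W_j+1}{n}\Bigr\}.
$$

*Proof.* Let $K_j$ be the Gram matrix of the vectors $k_j(p_i)/\sqrt n$. By the Cauchy–Binet formula, a principal minor of order $m$ has expectation $m!\,n^{-m}$ times the $m$th elementary symmetric function of the eigenvalues of $G_j^*G_j$. Summing the minors gives
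$$
\mathbb E\det(I+aK_j)\le\det(I+aG_j^*G_j)\le\Delta_j^a\qquad(a\ge1). \tag{3.2}
$$

Write $u=a_j+G_jg-f_0$ and
$$
Z_j=\sup_g\bigl\{2\langle\xi,u\rangle_n-\tfrac12(\|u\|_n^2+\|g\|^2)\bigr\}.
$$
Enlarge the affine space of pairs $(u,g)$ to its linear span, which adds at most one dimension. Orthogonal projection onto this span gives $Z_j\le2\xi^TS_j\xi/n$, where $0\le S_j\le I$ and
$$
\operatorname{tr}S_j\le1+\operatorname{tr}K_j(I+K_j)^{-1}\le1+\log\det(I+K_j).
$$
Given the design, $\exp(\xi^TS_j\xi/(4\sigma^2))$ has expectation $\det(I-S_j/2)^{-1/2}\le e^{\operatorname{tr}S_j/2}$. By (3.2), $\mathbb E\,e^{nZ_j/(8\sigma^2)}\le2\Delta_j$. Jensen's inequality then yields
$$
\mathbb E\sup_j\{nZ_j/(8\sigma^2)-W_j\}\le\log2.
$$
Comparing the criterion at its minimizer with its value at any fixed pair, and taking expectations, we obtain
$$
\mathbb E\bigl(\|\hat u\|_n^2+\|\hat g\|^2+W_{\hat\jmath}/n\bigr)\lesssim\mathcal E. \tag{3.3}
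$$

To change norms we use [12, Theorem 11.2]. For a class of functions bounded by $2$, it states that
$$
\mathbb P\{\exists v:\ \|v\|_\mu>2\|v\|_n+r\}\le3\,\mathbb E\mathcal N\;e^{-nr^2/1152},
$$
where $\mathcal N$ is the covering number at radius $\sqrt2r/24$ in the empirical norm of $2n$ independent points.

Apply this to $\{[a_j+G_jg]-f_0:\|g\|\le r\}$. This class is a contracted image of an ellipsoid with semiaxes $r\sqrt{\lambda_m}$, where $\lambda_m$ are the eigenvalues of $K_j$ formed from $2n$ points. Discarding the semiaxes below $r/34$ and comparing volumes gives $\mathcal N\le\det(I+C_2K_j)$, with $C_2\ge1$ absolute. Hence $\mathbb E\mathcal N\le\Delta_j^{C_2}$.

For $x>0$, take $r^2=1152(C_2W_j+k+x)/n$ and sum over $j$ and $k\ge1$. The total failure probability is at most $2e^{-x}$. On the complementary event, the least $k$ with $r\ge\|\hat g\|$ gives
$$
\|\hat f-f_0\|_\mu^2\lesssim\|\hat u\|_n^2+\|\hat g\|^2+(W_{\hat\jmath}+1+x)/n.
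$$
Integrating this tail bound and using (3.3) proves the lemma. ∎

## 4. Risk for a known velocity

We first remove the part of the field that lies in slow, poorly sampled regions.

**Lemma 3.** *Let $b\in\mathcal B$, $f_0\in\mathcal F_b$, and $0<t\le1$. There is $f_1\in D(\Omega)$, vanishing where $nV_t^b\le5$, such that*
$$
|f_1|\le1,\qquad \|L_bf_1\|\le C,\qquad\|f_1-f_0\|^2\le C\Psi_b(t).
$$

*Proof.* Let $\chi=\varrho_{\ell/2}*\min\{1,(nV^b_t/8-1)_+\}$. By (2.4), $\chi=0$ where $nV_t^b\le5$, and $\chi=1$ where $nV_t^b\ge32$. Moreover,
$$
|\nabla\chi|\le\frac{4t}{\delta+t|b|}\le4\min\{1/|b|,1/\ell\},\qquad|\nabla^2\chi|\le C/\ell^2.
$$
Set $f_1=\chi f_0$. Each term of
$$
L_bf_1=\chi L_bf_0+(b\cdot\nabla\chi-\varepsilon\Delta\chi)f_0-2\varepsilon\nabla\chi\cdot\nabla f_0
$$
is bounded in $L^2$. Finally, $\mu\{nV_t^b<32\}\le33\Psi_b(t)$. ∎

We next introduce coordinates that follow the flow. A *box* consists of a point $x_0$, a radius $r$, and a vector $\beta\ne0$ with $T:=r/|\beta|\le2t_0$. A velocity $b\in\mathcal B$ *fits* the box if $|b(x_0)-\beta|\le r$. Put $a=\beta/|\beta|$ and identify $x_0+sa+y$, where $y\perp a$, with $(s,y)$.

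On $B(x_0,20r)$, a fitting velocity satisfies $|\beta|/2\le b\cdot a\le|b|\le2|\beta|$. Its slope $m_b=b/(b\cdot a)-a$ has size at most $CT$ and Lipschitz constant at most $C/|\beta|$. On the cylinder $Z=\{|s|\le4r,\ |y|\le8r\}$, define its streamlines by
$$
\partial_sY_b=m_b(s,Y_b),\qquad Y_b(0,y)=y.
$$
By Gronwall's inequality, $E_b=Y_b-y$ satisfies
$$
|\partial_sE_b|\le CT,\qquad|\partial_sE_b(s,y)-\partial_sE_b(s,y')|\le C|y-y'|/|\beta|. \tag{4.1}
$$
Thus $|E_b|\le CTr$ and $\operatorname{Lip}E_b\le CT$, with constants depending only on $d$. For small $t_0$, the map $X_b(s,y)=(s,Y_b(s,y))$ is bi-Lipschitz, and its image contains $B(x_0,4r)$ by the contraction principle. Write $X_b^{-1}=(s,\pi_b)$ on this ball. Then $b\cdot\nabla\pi_b=0$ almost everywhere, and $\pi_b-y$ has size at most $CTr$ and Lipschitz constant at most $CT$.

For lower bounds we use Assouad's argument [19, Chapter 2]. Suppose the functions $\varphi_j$ have disjoint supports and $n\|\varphi_j\|_\mu^2\le\sigma^2$. Then, for any fixed $F$, every estimator satisfies
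$$
\max_{\theta\in\{0,1\}^M}R\Bigl(\hat f,\,F+\sum_j\theta_j\varphi_j\Bigr)\ge c\sum_j\|\varphi_j\|^2. \tag{4.2}
$$
Indeed, neighboring laws have Kullback–Leibler divergence at most $1/2$, and the two-point bounds on the separate supports add up.

**Theorem 1.** *Under Assumptions 1–2, for all $b\in\mathcal B$, $n\ge1$, and $\varepsilon\in(0,1]$,*
$$
c\,t_b^2\le\inf_{\hat f}\sup_{f_0\in\mathcal F_b}R(\hat f,f_0)\le\sup_{f_0\in\mathcal F_b}R(\hat f_{b,t_b},f_0)\le C\,t_b^2 .
$$

*Proof.* The upper bound follows from truncation if $t_b>1/2$. Otherwise take $t=t_b$ and apply Lemma 2 to the single model $G_{b,t}$, with $a_j=0$ and weight $C_1n\Psi_b(t)$. The function $f_1$ of Lemma 3 lies in $D(U_{b,t})$. So (3.1) and (2.5) give the bound.

For the lower bound take $t=t_0t_b$ and $\rho=\delta+t|b|$, which is $t$-Lipschitz. By Vitali's lemma, there are disjoint balls $B(x_i,\rho_i)$, with $x_i\in\Omega$ and $\rho_i=\rho(x_i)$, whose fivefold enlargements cover $\Omega$. On the enlargements, $\rho_i/2\le\rho\le2\rho_i$. By (D1), each ball contains a ball $B_i=B(x_i',c_0\rho_i)\subset\Omega$, with $c_0\le1$. Put $v_i=\delta^{d-1}\rho_i$.

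We claim that $B_i$ supports $\asymp(\rho_i/\delta)^{d-1}$ smooth functions $\varphi_{ij}$ with disjoint supports and
$$
0\le\varphi_{ij}\le1,\qquad|L_b\varphi_{ij}|\le C/t,\qquad\|\varphi_{ij}\|^2\asymp|\operatorname{supp}\varphi_{ij}|\asymp v_i. \tag{4.3}
$$
If $t|b(x_i')|\le\delta$, then $\rho_i\asymp\delta$ and one rescaled bump suffices.

Otherwise use the box with center $x_i'$, radius $r=c_0\rho_i/4$, and $\beta=b(x_i')$. It has $ct\le T\le t$. Put $\gamma=c_0\delta/40\le r/10$ and $\tilde\pi=\varrho_\gamma*\pi_b$ on $B(x_i',3r)$. Since $b$ is Lipschitz and $b\cdot\nabla\pi_b=0$, we have $|b\cdot\nabla\tilde\pi|\le C\gamma$. Also $|\nabla^2\tilde\pi|\le C/\gamma$. The map $(s,\tilde\pi)$ is a small Lipschitz perturbation of the identity whose image contains $B(x_i',2r)$.

Let $\{y_j\}$ be a maximal $2\gamma$-separated subset of $\{|y|\le r\}$. Take a smooth cutoff $\vartheta$ equal to one on $[0,1/2]$ and supported in $[0,1)$. Then
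$$
\varphi_{ij}=\vartheta(|s|/r)\,\vartheta(|\tilde\pi-y_j|/\gamma)
$$
satisfies (4.3), because $|b\cdot\nabla\varphi_{ij}|\lesssim|\beta|/r+1$ and $\varepsilon|\Delta\varphi_{ij}|\lesssim\varepsilon/\delta^2=1/t$.

Now put $\tilde\varphi_{ij}=c_1(1+nv_i)^{-1/2}\varphi_{ij}$. Then $n\|\tilde\varphi_{ij}\|^2\lesssim c_1^2$, and
$$
\sum_{i,j}\|\tilde\varphi_{ij}\|^2\asymp c_1^2\sum_i\frac{\rho_i^d}{1+nv_i}\asymp c_1^2\Psi_b(t)\asymp c_1^2t_b^2 .
$$
By (4.3), every partial sum $f$ of these functions has $\|L_bf\|^2\lesssim c_1^2\Psi_b(t)/t^2\lesssim c_1^2$. For small $c_1$, all partial sums lie in $\mathcal F_b$ and (4.2) applies. ∎

**Corollary 1.** *If $b\in\mathcal B$ and $\int_\Omega|b|^{-1}\le S$, then, with constants depending also on $S$,*
$$
t_b^2\asymp\begin{cases}1,& n\le \mathrm{Pe}^{(d-1)/2},\\ \bigl(\mathrm{Pe}^{(d-1)/2}/n\bigr)^{4/(d+5)},&\mathrm{Pe}^{(d-1)/2}\le n\le\mathrm{Pe}^{d+2},\\ \bigl(\mathrm{Pe}^{d/2}/n\bigr)^{4/(d+4)},& n\ge\mathrm{Pe}^{d+2}.\end{cases}
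$$

*Proof.* With $\bar V=\delta^{d-1}(\delta+t)$ we have $|b|(1+n\bar V)\le1+nV^b_t\le1+n\bar V$. Hence $\Psi_b(t)\asymp\min\{1,(nt\delta^{d-1})^{-1},(n\delta^d)^{-1}\}$. It remains to solve (2.3). ∎

## 5. Field estimator for an unknown velocity

We build a dictionary of velocities that represents all patterns of streamlines. The exponent $d-1$ in the next lemma keeps the dictionary small.

We use the following bound of Kolmogorov and Tikhomirov [14]. On the unit ball of $\mathbb R^m$, consider the functions whose derivatives of order less than $k$ are bounded by a constant and Lipschitz with that constant. For $0<\eta\le1$, they can be divided into $\exp(C\eta^{-m/k})$ classes of uniform diameter at most $\eta$.

**Lemma 4.** *The velocities that fit a box of radius $r>\ell$ can be divided into at most $\exp(C(r/\ell)^{d-1})$ classes such that $\sup_Z|Y_b-Y_{b'}|\le CT\ell$ within each class. The constants depend only on $d$.*

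*Proof.* Let $d=2$. Each $b$ has a stream function $\psi_b$ vanishing at $x_0$. Subtract the linear stream function of $\beta$, rescale $B(x_0,20r)$ to the unit ball, and divide by $r^2$. The resulting functions are bounded in $C^{1,1}$. Hence $\exp(Cr/\ell)$ classes suffice to ensure $|\psi_b-\psi_{b'}|\le r\ell$. Each stream function is constant on its own streamlines, so
$$
|\psi_b(s,Y_b(s,y))-\psi_b(s,Y_{b'}(s,y))|\le2r\ell.
$$
Since $|\partial_y\psi_b|\ge|\beta|/2$, it follows that $|Y_b-Y_{b'}|\le4T\ell$.

Let $d=3$. Put $\ell_k=2^k\ell$, and let $K$ be the first index with $\ell_K\ge8r$. For $k\le K$ choose an $\ell_k$-net $N_k$ of the disc $\{|y|\le8r\}$, with $\#N_k\le C(r/\ell_k)^2$ and $N_K=\{0\}$. Give each $y\in N_k$, $k<K$, a parent $y^+\in N_{k+1}$ within distance $\ell_{k+1}$.

Attach to $y$ the function $s\mapsto E_b(s,y)-E_b(s,y^+)$, or $E_b(s,0)$ at level $K$. It vanishes at zero and, by (4.1), has Lipschitz constant at most $C\ell_k/|\beta|$. Its scale is therefore $2^kT\ell$, and $\exp(C2^{3k/2})$ classes determine it within $2^{-k/2}T\ell$. Take the common refinement of all these partitions. The logarithm of the number of classes is at most
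$$
C\sum_k(r/\ell)^24^{-k}2^{3k/2}\le C(r/\ell)^2.
$$
Summing along parents gives $|E_b-E_{b'}|\le CT\ell$ for $y\in N_0$. The bound $\operatorname{Lip}E_b\le CT$ extends this to $Z$. ∎

Fix $t\le t_0$ and put $h=(n\delta^{d-1})^{-1}$ and $\eta=t^6$. For $b\in\mathcal B$ define the $t_0$-Lipschitz function
$$
\Lambda=\max\Bigl\{\ell,\ \min\bigl\{\max(t|b|,h),\ t_0\max(\omega,\eta)\bigr\}\Bigr\}.
$$
A cube $Q$ has center $x_Q$ and diameter $r_Q$, and we write $B_Q=B(x_Q,r_Q)$. Start from a fixed cube of side $1+\operatorname{diam}\Omega$ containing $\bar\Omega$. Subdivide $Q$ dyadically whenever it meets $\bar\Omega$ and $r_Q>\Lambda(x_Q)$.

Let $\mathcal P$ be the set of terminal cubes that meet $\bar\Omega$. For $Q\in\mathcal P$, comparison with the parent gives $r_Q\le\Lambda(x_Q)\le3r_Q$. Therefore
$$
r_Q/2\le\Lambda\le4r_Q\quad\text{on }20B_Q, \tag{5.1}
$$
and the balls $20B_Q$ have bounded overlap. A cube of $\mathcal P$ is *small* if $r_Q\le\ell$. Any other cube of $\mathcal P$ is

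- *calm* if $t|b(x_Q)|<h$, in which case $\delta\le\ell<r_Q\le h$ and $nV^b_t\le3$ on $2B_Q$;
- a *boundary cube* if it is not calm and $\omega(x_Q)<\eta$, in which case $\ell<\eta$ and $B_Q\cap\Omega\subset S_{2\eta}$;
- *active* otherwise, in which case $r_Q\le t|b(x_Q)|$ and $20B_Q\subset\Omega$.

For each cube of the tree, let $\beta_Q$ be a nearest point of $r_Q\mathbb Z^d$ to $b(x_Q)$, with a fixed rule for ties. For active $Q$, the triple $(x_Q,r_Q,\beta_Q)$ is a box with $T_Q=r_Q/|\beta_Q|\le2t$, and $b$ fits it. We fix the partition of Lemma 4 once for each box.

The *code* $\kappa_t(b)$ visits the tree generation by generation. At each cube it records $\beta_Q$, whether $Q$ is subdivided, and whether it is active. At an active cube it also records the class of $b$ from Lemma 4.

Given its value at the parent, $\beta_Q$ has boundedly many possible values, and the same is true at the root. The preceding symbols determine the alphabet of the next symbol and whether the code has ended. Let $|\kappa|$ be the sum of the logarithms of the alphabet sizes. Drawing each symbol uniformly at random shows that $\sum_\kappa e^{-|\kappa|}\le1$.

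**Lemma 5.** *For $b\in\mathcal B$ and $t\le t_0$, we have $|\kappa_t(b)|\lesssim n\Psi_b(t)+\ell^{1-d}\log(1/t)$.*

*Proof.* If $Q$ is subdivided, then $\Lambda\le2r_Q$ on $2B_Q$, and $|2B_Q\cap\Omega|\gtrsim r_Q^d$ by (D1). Summing over dyadic diameters $r$, the number of cubes in the tree is at most
$$
C\sum_rr^{-d}\,|\{x\in\Omega:\Lambda\le2r\}|\lesssim\int_\Omega\Lambda^{-d}\le\ell^{1-d}\int_\Omega\Lambda^{-1}.
$$
Each active cube contributes a further $C(r_Q/\ell)^{d-1}\lesssim\ell^{1-d}\int_Q\Lambda^{-1}$. Thus
$$
|\kappa_t(b)|\lesssim\int_\Omega\frac{dx}{\ell^{d-1}\max(\ell,t|b|,h)}+\ell^{1-d}\int_\Omega\frac{dx}{\max(\omega,\eta)}.
$$
Since $\ell\ge\delta$, the first denominator is at least $(V^b_t+1/n)/3$. By (D2), the last integral is at most $C\log(1/\eta)$. ∎

For each $t=t_02^{-k}$, $k\ge1$, and each code $\kappa$ occurring at that value of $t$, fix a velocity $b_{t,\kappa}\in\mathcal B$ having that code. Set
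$$
W_{t,\kappa}=|\kappa|+k+C_1n\Psi_{b_{t,\kappa}}(t).
$$

**Problem 2.** Minimize $J_{b_{t,\kappa},t}(f)+16\sigma^2W_{t,\kappa}/n$ jointly in $t$, $\kappa$, and $f$. Let $\hat f^{\,\rm ad}$ be the minimizing field truncated to $[-1,1]$.

By Lemma 1, these weights satisfy the hypothesis of Lemma 2, so a minimizer exists. The construction uses only $\Omega$, $\varepsilon$, $\sigma$, and the data.

## 6. Risk for an unknown velocity

Let $b,b'\in\mathcal B$ have the same code at some $t\le t_0$. We classify cubes according to $b$. Since both velocities have the same $\beta_Q$,
$$
|b-b'|\le4r_Q\le8\Lambda\quad\text{on }B_Q,\qquad Q\in\mathcal P. \tag{6.1}
$$
This difference can be far larger than $\ell$. The next lemma reduces it to order $\ell$ by a change of variables and of speed. Put $T(x)=\sum_{Q\text{ active}}T_Q\mathbf 1_{B_Q}(x)$, so that $T\le Ct$.

**Lemma 6.** *There are $w\in C_c^\infty(\Omega;\mathbb R^d)$ and a function $\theta$ with*
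$$
|w|\le C\ell T,\qquad|\nabla w|+|\theta|\le CT,\qquad|\nabla^2w|\le CT/\ell, \tag{6.2}
$$
*such that*
$$
|b'+(b'\cdot\nabla)w-(1+\theta)b|\le C\ell \tag{6.3}
$$
*at every point of $\Omega$ outside the balls $B_Q$ of calm and boundary cubes. The constants depend only on $d$.*

*Proof.* For active $Q$, define $w_Q^0=(X_b-X_{b'})\circ X_{b'}^{-1}$ on $4B_Q$. Lemma 4 and (4.1) give $|w^0_Q|\le CT_Q\ell$ and $\operatorname{Lip}w_Q^0\le CT_Q$. Differentiating along the streamlines of $b'$ gives, almost everywhere,
$$
(b'\cdot\nabla)w^0_Q=(b'\cdot a)\bigl(m_b(x+w_Q^0)-m_{b'}(x)\bigr)=e_Q+O(\ell),
$$
where
$$
e_Q=(b'\cdot a)(m_b-m_{b'})=(1+\theta_Q)b-b',\qquad\theta_Q=\frac{(b'-b)\cdot a}{b\cdot a}.
$$
Here $|\theta_Q|\le CT_Q$ and $\operatorname{Lip}e_Q\le C$.

Put $w_Q=\varrho_\ell*w_Q^0$ on $3B_Q$. It satisfies (6.2) with $T_Q$ in place of $T$. Since $b'$ and $e_Q$ are Lipschitz, we still have $(b'\cdot\nabla)w_Q=e_Q+O(\ell)$. Thus $(w_Q,\theta_Q)$ satisfies (6.3) on $B_Q$. For all other cubes set $w_Q=0$ and $\theta_Q=0$. On small cubes, (6.3) then follows from (6.1).

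By (5.1), there is a smooth partition of unity $(\chi_Q)_{Q\in\mathcal P}$ on $\Omega$, subordinate to the balls $B_Q$, with $|\nabla^k\chi_Q|\le Cr_Q^{-k}$ for $k\le2$. Set $w=\sum\chi_Qw_Q$ and $\theta=\sum\chi_Q\theta_Q$. The bounds (6.2) follow because $r_Q>\ell$ on active cubes. The only new terms in (6.3) are $(b'\cdot\nabla\chi_Q)w_Q$, each of size at most $C(|\beta_Q|/r_Q)T_Q\ell=C\ell$. ∎

The code does not describe streamlines in the strip along the boundary. To show that the resulting error does not spread, we bound the flux of $v^2$ from the strip into the domain. Let $\zeta=\min\{1,(\omega/\eta-2)_+\}$ and $A=\{2\eta<\omega<3\eta\}$, so that $\nabla\zeta=\eta^{-1}\mathbf 1_A\nabla\omega$.

**Lemma 7.** *Let $\ell<\eta$, $b\in\mathcal B$, and $M\ge1$, and let $U\subset\Omega$ be open. If $v\in D(U)$, $|v|\le1$, and $\|L_bv\|\le M$, then*
$$
\int(b\cdot\nabla\zeta)_+v^2\le C\,(M\sqrt\eta)^{1/2}.
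$$

*Proof.* Put $q_0=(b\cdot\nu_{3\eta})_+$ and $q=q_0(1-\zeta)\ge0$. By (D2) and (D3), $\|q\|\lesssim\sqrt\eta$ and $\|\nabla q\|\lesssim\eta^{-1/2}$, with norms taken on $\Omega$. Hence (2.1) gives
$$
-\int(b\cdot\nabla q)v^2\lesssim M\sqrt\eta+M\ell/\sqrt\eta\lesssim M\sqrt\eta .
$$
Now $-b\cdot\nabla q=q_0\,b\cdot\nabla\zeta-(1-\zeta)\,b\cdot\nabla q_0$. The second term has $L^1(\Omega)$ norm $O(\sqrt\eta)$. By (D3), the first differs from $\eta^{-1}\mathbf 1_A(b\cdot\nabla\omega)_+^2$ by $O(\sqrt\eta)$ in $L^1(\Omega)$. Therefore
$$
\eta^{-1}\int_A(b\cdot\nabla\omega)_+^2v^2\lesssim M\sqrt\eta.
$$
The Cauchy–Schwarz inequality and $\eta^{-1}\int_Av^2\le C$ finish the proof. ∎

We can now transfer a field from one velocity to the other.

**Lemma 8.** *Let $b,b'\in\mathcal B$ have the same code at $t\le t_0$. Then $\Psi_{b'}(t)\le2\Psi_b(t)$. For every $f_0\in\mathcal F_b$ there is $v\in D(U_{b',t})$ with*
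$$
\|L_{b'}v\|\le C,\qquad\|v-f_0\|^2\le C\bigl(t^2+\Psi_b(t)\bigr).
$$

*Proof. Step 1: plume volumes.* By (6.1) and $\Lambda\le\ell+t|b|+h$, on $\bar\Omega$ we have
$$
n|V_t^{b'}-V_t^b|\le8\sqrt t\,(1+nV^b_t)\le\tfrac12(1+nV_t^b). \tag{6.4}
$$
This proves the first assertion.

*Step 2: deformation.* Take $f_1$ from Lemma 3 and $w$ from Lemma 6. For small $t_0$ we have $|\nabla w|\le1/2$ and $|w|\le\ell/4$. The maps $x\mapsto x+\tau w(x)$, $0\le\tau\le1$, are then diffeomorphisms of $\Omega$. They equal the identity near $\partial\Omega$ and have Jacobians bounded above and below. Put $H=\mathrm{id}+w$ and $f_2=f_1\circ H$.

If $f_2(x)\ne0$, then $nV^b_t(H(x))>5$. By (6.4) and (2.4), $nV_t^{b'}(x)\ge3/2$. Hence $f_2\in D(U_{b',t})$. Moreover,
$$
|f_2-f_1|\le CTg,\qquad g(x)=\ell\int_0^1|\nabla f_1(x+\tau w(x))|\,d\tau,\qquad\|g\|\le C. \tag{6.5}
$$
In particular, $\|f_2-f_1\|\le Ct$.

*Step 3: misfit of the deformed field.* Wherever (6.3) holds, the chain rule, (6.2), and $|b-b\circ H|\le\ell$ give
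$$
|L_{b'}f_2-(L_bf_1)\circ H|\le C\ell\,|\nabla f_1|\circ H+CT\,\bigl(\varepsilon|\nabla^2f_1|+|b\cdot\nabla f_1|\bigr)\circ H. \tag{6.6}
$$
This also holds on the balls of calm cubes, since $f_1=0$ on their doubles. The first term on the right is bounded in $L^2$.

For the second term, let $u\in H^2$ have compact support. Since $\operatorname{div}b=0$,
$$
-\int\Delta u\;b\cdot\nabla u=\int\nabla u\cdot(\nabla b)\nabla u\ge-\|\nabla u\|^2.
$$
Expanding $\|L_bu\|^2$ therefore gives $\varepsilon^2\|\nabla^2u\|^2+\|b\cdot\nabla u\|^2\le\|L_bu\|^2$. For active $Q$, apply this to the product of $f_1$ and a cutoff equal to one on $2B_Q$ and supported in $3B_Q$. There $|b|/r_Q\le2/T_Q$ and $r_Q>\ell$, so
$$
T_Q^2\int_{2B_Q}\bigl(\varepsilon^2|\nabla^2f_1|^2+|b\cdot\nabla f_1|^2\bigr)\le C\int_{3B_Q}\bigl(|L_bf_1|^2+f_1^2+\varepsilon|\nabla f_1|^2\bigr).
$$
We sum over $Q$, using $H(B_Q)\subset2B_Q$ and bounded overlap. This bounds the second term of (6.6) in $L^2$.

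If $\eta\le\ell$, there are no boundary cubes, and $v=f_2$ proves the lemma. Otherwise we have shown that $\|\zeta L_{b'}f_2\|\le C$.

*Step 4: the boundary strip.* Suppose $\eta>\ell$. On $U_{b',t}$ set $v=(I+tL_{b'})^{-1}f_2$ and $u=f_2-v$. The maximum principle gives $|v|\le1$ and $|u|\le2$. Also
$$
L_{b'}v=u/t,\qquad(I+tL_{b'})u=tL_{b'}f_2 .
$$
It therefore suffices to prove $\|u\|\le Ct$. Test the second equation with $\zeta^2u$, use (2.1), and absorb the gradient term:
$$
\|\zeta u\|^2\le Ct\|\zeta u\|+t\varepsilon\int|\nabla\zeta|^2u^2+t\int(b'\cdot\nabla\zeta)_+u^2. \tag{6.7}
$$
The middle term is at most $Ct\varepsilon/\eta\le Ct\eta$. In the last term use
$$
u^2\le3v^2+3f_1^2+3(f_2-f_1)^2.
$$
Each of the three resulting integrals is $O(t)$:

- For $v$, apply Lemma 7 with the velocity $b'$, $M=C/t$, and $\eta=t^6$.
- For $f_1$, apply Lemma 7 with the velocity $b$ and $M=C$. On $A$ we have $\Lambda\le\eta$, so by (6.1) replacing $b$ with $b'$ adds $O(\eta)$.
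- For $f_2-f_1$, note that $|b'|T\lesssim\Lambda\le\eta$ on $A$. Thus $|b'||\nabla\zeta|T^2\lesssim t$, and (6.5) applies.

So (6.7) gives $\|\zeta u\|\le Ct$. Finally, $\|(1-\zeta)u\|^2\le4|S_{3\eta}|\le Ct^6$. ∎

**Theorem 2.** *Under Assumptions 1–2, there is $C=C(\Omega,\sigma)$ such that, for all $n\ge1$ and $\varepsilon\in(0,1]$, the estimator of Problem 2 satisfies, simultaneously for every $b\in\mathcal B$,*
$$
\sup_{f_0\in\mathcal F_b}R(\hat f^{\,\rm ad},f_0)\le C\inf_{\hat f}\sup_{f_0\in\mathcal F_b}R(\hat f,f_0).
$$
*The infimum includes estimators that know $b$. Both sides are of order $t_b^2$.*

*Proof.* By Theorem 1, it suffices to bound the left side by $Ct_b^2$. We may assume $t_b\le1/2$. Choose $t=t_02^{-k}\in(t_0t_b/2,\,t_0t_b]$, and put $\kappa=\kappa_t(b)$ and $b'=b_{t,\kappa}$. Lemmas 5 and 8, together with (2.5), give
$$
W_{t,\kappa}+1\lesssim n\Psi_b(t)+\ell^{1-d}\log(1/t)\lesssim nt_b^2+nt_b^3\log(1/t)\lesssim nt_b^2 .
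$$
For $f_0\in\mathcal F_b$, take $v$ from Lemma 8 and $g=tL_{b'}v$. By (3.1),
$$
\|G_{b',t}\,g-f_0\|^2+\|g\|^2\lesssim t^2+\Psi_b(t)\lesssim t_b^2.
$$
Lemma 2 completes the proof. ∎

**Remark 1.** Theorem 2 does not assert that the selected velocity is close to $b$. The velocity need not even be identifiable, since $f_0=0$ belongs to every class.

## 7. Linear smoothers and rough velocities

A *linear smoother* has the form $\hat f=\sum_iz_iw_i$, where the functions $w_i\in L^2(\Omega)$ may depend on the locations but not on the responses. Splines, kriging, and SR-PDE with prescribed parameters are examples. The next result shows that no single linear smoother obtains the gain of Corollary 1 for all directions of transport. The mechanism is the familiar inefficiency of linear methods on nonconvex classes; compare [8].

**Theorem 3.** *Under Assumptions 1–2, every linear smoother satisfies*
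$$
\sup_{b\text{ constant},\,|b|=1}\ \sup_{f_0\in\mathcal F_b}R(\hat f,f_0)\ge c\min\bigl\{1,(\mathrm{Pe}^{d/2}/n)^{4/(d+4)}\bigr\}.
$$

*Proof.* Call the left side $R$. Fix a cube $Q\subset\Omega$ of side $a$ and a nonzero $\vartheta\in C_c^\infty(Q)$ with $0\le\vartheta\le1$. For $t\le1$, there are at least $c\delta^{-d}$ frequencies $k\in(2\pi/a)\mathbb Z^d$ with $|k|\le1/\delta$. Put $e_k=\mathbf 1_Qe^{\mathrm ik\cdot x}$ and $f_k=c_0t\vartheta e_k$. For small $c_0$, the real and imaginary parts of $f_k$ belong to $\mathcal F_b$ whenever $b\perp k$. Separating bias and variance gives
$$
\mathbb E\Bigl\|\sum_if_k(p_i)w_i-f_k\Bigr\|^2\le2R,\qquad\sigma^2\,\mathbb E\sum_i\|w_i\|^2\le R.
$$
Suppose $R\le c_1t^2$ with $c_1$ small. Since $\langle f_k,e_k\rangle\asymp t$, we get
$$
t^2\lesssim\mathbb E\Bigl|\sum_if_k(p_i)\langle w_i,e_k\rangle\Bigr|^2\lesssim nt^2\,\mathbb E\sum_i|\langle w_i,e_k\rangle|^2.
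$$
Summing over $k$ with Bessel's inequality yields $\delta^{-d}\lesssim nR$. Hence $R\gtrsim\min\{t^2,(n\delta^d)^{-1}\}$ for every $t\le1$, and we optimize in $t$. ∎

We finally show that the Lipschitz exponent in Theorem 2 cannot be lowered, even without stagnation points. For $0<\alpha<1$, let $\mathcal H^\alpha$ be the set of divergence-free fields with $|b|\le1$, first component $b_1\ge1/4$, and $\alpha$-Hölder seminorm at most one. Put
$$
\gamma=\frac1{1+\alpha}\quad(d=2),\qquad\gamma=\frac{3-\alpha}2\quad(d=3).
$$
In both cases $\gamma>(d-1)/2$.

**Theorem 4.** *Let Assumptions 1–2 hold and let $0<\alpha<1$.*

*(i) For each $b\in\mathcal H^\alpha$ and each $t$ with $\ell\le t\le1/2$,*
$$
\inf_{\hat f}\sup_{f_0\in\mathcal F_b}R(\hat f,f_0)\lesssim t^2+t^{-d}\log(1/t)\,\frac{\mathrm{Pe}^{(d-1)/2}}n .
$$

*(ii) There are $c,\varepsilon_0>0$, depending only on $\Omega,\sigma,\alpha$, such that for $\varepsilon\le\varepsilon_0$ and $n\le\mathrm{Pe}^\gamma$,*
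$$
\inf_{\hat f}\sup_{b\in\mathcal H^\alpha}\sup_{f_0\in\mathcal F_b}R(\hat f,f_0)\ge c.
$$

*Thus, if $\mathrm{Pe}\to\infty$ and $\mathrm{Pe}^{(d-1)/2}\ll n\le\mathrm{Pe}^\gamma$, the minimax risk tends to zero when the velocity is known and stays bounded below when it is unknown.*

*Proof.* (i) Put $k=\lceil1/\ell\rceil$ and $a=t/k$. For $0\le j<k$, let $\Sigma_j=\{x:x_1\in[ja,(j+1)a)+t\mathbb Z\}$. Each $f\in\mathcal F_b$ has an index $j$ with $k\int_{\Sigma_j}|\nabla f|^2\le1/\varepsilon$. Tile $\Sigma_j$ with cubes of side $a$, of which at most $Ct^{-1}a^{1-d}$ meet $\Omega$. Record $j$ and the means of $f$ on these cubes to accuracy $t$. The logarithm of the number of records is at most $Ct^{-d}\ell^{1-d}\log(1/t)$.

Let $u$ be the difference of two fields with the same record. Poincaré's inequality on the cubes gives $k\int_{\Sigma_j}u^2\lesssim t^2$. Apply (2.1) with the $t$-periodic function $q(x_1)\in[0,t]$ whose derivative is $k\mathbf 1_{\Sigma_j}-1$. Since $1/4\le b_1\le1$,
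$$
\tfrac18\|u\|^2\le\tfrac k2\int_{\Sigma_j}u^2+2t\|u\|+\varepsilon\int(1+k\mathbf 1_{\Sigma_j})|u||\nabla u|\lesssim t^2+(t+\ell)\|u\|+\ell t.
$$
So $\|u\|\lesssim t$. Apply Lemma 2 with one representative per record as the functions $a_j$, with $G_j=0$ and equal weights.

(ii) Fix a cube compactly contained in $\Omega$, and a cutoff $\vartheta_0\in C_c^\infty(\Omega)$ equal to one on it. We place in this cube $\asymp\mathrm{Pe}^\gamma$ disjoint rectangles $R_j$ of volume $\asymp\mathrm{Pe}^{-\gamma}$. In each we construct a smooth divergence-free field $v_j$ and a smooth function $\psi_j$, compactly supported in $R_j$. We require that $|v_j|\le1/2$, that $v_j$ have Hölder seminorm at most one, and that
$$
(\mathbf e_1+v_j)\cdot\nabla(x_2+\psi_j)=0,\qquad|\nabla\psi_j|+\ell|\nabla^2\psi_j|\le C, \tag{7.1}
$$
$$
\int_{R_j}\bigl|\sin((x_2+\psi_j)/\ell)-\sin(x_2/\ell)\bigr|^2\ge c|R_j|. \tag{7.2}
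$$
Given these, for $\theta_j\in\{0,1\}$ put
$$
b_\theta=\tfrac12\Bigl(\mathbf e_1+\sum_j\theta_jv_j\Bigr)\in\mathcal H^\alpha,\qquad f_\theta=c_1\vartheta_0\sin\frac{x_2+\sum_j\theta_j\psi_j}{\ell}.
$$
By (7.1), $f_\theta\in\mathcal F_{b_\theta}$ for small $c_1$. Since $n|R_j|\le C$, inequalities (4.2) and (7.2) prove (ii), after reducing $c_1$ if necessary.

It remains to construct $v_j$ and $\psi_j$. Let $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ be coordinates relative to the center of $R_j$. Let $\vartheta$ be an even smooth cutoff, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$, and let $c_0>0$ be small.

For $d=2$, use squares of side $a=\ell^{1/(1+\alpha)}$ and set
$$
\psi_j=c_0\ell\,\vartheta(s/a)\vartheta(y/a),\qquad v_j=(\partial_y\psi_j,-\partial_s\psi_j).
$$
Then $|v_j|+a|\nabla v_j|\le Cc_0a^\alpha$, which gives the Hölder bound, and (7.1) is immediate. On the central square the phase is shifted by the constant $c_0$. Since $a/\ell\to\infty$, (7.2) holds for small $\varepsilon$.

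For $d=3$, use rectangles of size $a\times2\pi\ell\times2\pi\ell$ with $a=\ell^{1-\alpha}$, whose centers have their last two coordinates in $2\pi\ell\mathbb Z$. Set
$$
\Theta=c_0\vartheta(s/a)\vartheta(|y|/\ell),\qquad v_j=(0,\ \partial_s\Theta\;y^\perp),
$$
where $y^\perp$ is $y$ rotated by $\pi/2$. This field is divergence-free, and $|v_j|+\ell|\nabla v_j|\le Cc_0\ell^\alpha$. The rotation $\tilde y$ of $y$ by the angle $-\Theta$ is constant along streamlines of $\mathbf e_1+v_j$. Taking $\psi_j$ to be the first component of $\tilde y-y$ gives (7.1). After rescaling, the integral in (7.2) equals $|R_j|$ times a positive constant independent of $j$ and $\varepsilon$. ∎

## 8. Conclusion and future work

In the model studied here, the statistical value of the transport term is measured by the plume volumes in (2.2). For Lipschitz incompressible velocities, this value can be obtained in full, up to a constant factor, without specifying the velocity. Some data-driven choice of the smoother is necessary for this. For Hölder velocities, outside knowledge of the flow saves a power of the Péclet number in the sample size.

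The main open problem is computational. Problem 2 searches a dictionary of exponential size, and we do not know whether a polynomial-time method, or a procedure such as that of [18], attains the same risk. We have also not analyzed the discretization error. It would be useful to know how coarse a mesh aligned with the selected streamlines can be if the mixed finite element method of [2] is to retain the rate $t_b^2$. Unknown diffusion tensors, other boundary conditions, and areal data remain to be treated.

## References

[1] E. Arnone, A. Kneip, F. Nobile, and L. M. Sangalli, *Some first results on the consistency of spatial regression with partial differential equation regularization*, Statist. Sinica, 32 (2022), pp. 209–238.

[2] L. Azzimonti, F. Nobile, L. M. Sangalli, and P. Secchi, *Mixed finite elements for spatial regression with PDE penalization*, SIAM/ASA J. Uncertain. Quantif., 2 (2014), pp. 305–335.

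[3] L. Azzimonti, L. M. Sangalli, P. Secchi, M. Domanin, and F. Nobile, *Blood flow velocity field estimation via spatial regression with PDE penalization*, J. Amer. Statist. Assoc., 110 (2015), pp. 1057–1071.

[4] A. Barron, L. Birgé, and P. Massart, *Risk bounds for model selection via penalization*, Probab. Theory Related Fields, 113 (1999), pp. 301–413.

[5] M. S. Bernardi, M. Carey, J. O. Ramsay, and L. M. Sangalli, *Modeling spatial anisotropy via regression with partial differential regularization*, J. Multivariate Anal., 167 (2018), pp. 15–30.

[6] E. A. Carlen and M. Loss, *Optimal smoothing and decay estimates for viscously damped conservation laws, with applications to the 2-D Navier–Stokes equation*, Duke Math. J., 81 (1995), pp. 135–157.

[7] Z. Chen, W. Zhang, and J. Zou, *Stochastic convergence of regularized solutions and their finite element approximations to inverse source problems*, SIAM J. Numer. Anal., 60 (2022), pp. 751–780.

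[8] D. L. Donoho, R. C. Liu, and B. MacGibbon, *Minimax risk over hyperrectangles, and implications*, Ann. Statist., 18 (1990), pp. 1416–1437.

[9] C. Dossal, E. Le Pennec, and S. Mallat, *Bandlet image estimation with model selection*, Signal Process., 91 (2011), pp. 2743–2753.

[10] N. Doumèche, *Minimax rates for imperfect physics-informed regression*, preprint, arXiv:2610.29532, 2026.

[11] N. Doumèche, F. Bach, G. Biau, and C. Boyer, *Physics-informed machine learning as a kernel method*, in Proceedings of the 37th Conference on Learning Theory, 2024.

[12] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York, 2002.

[13] A. B. Juditsky, O. V. Lepski, and A. B. Tsybakov, *Nonparametric estimation of composite functions*, Ann. Statist., 37 (2009), pp. 1360–1404.

[14] A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in functional spaces*, Amer. Math. Soc. Transl. Ser. 2, 17 (1961), pp. 277–364.

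[15] J. Nash, *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math., 80 (1958), pp. 931–954.

[16] R. Nickl, S. van de Geer, and S. Wang, *Convergence rates for penalized least squares estimators in PDE constrained regression problems*, SIAM/ASA J. Uncertain. Quantif., 8 (2020), pp. 374–413.

[17] H.-G. Roos, M. Stynes, and L. Tobiska, *Robust Numerical Methods for Singularly Perturbed Differential Equations*, 2nd ed., Springer, Berlin, 2008.

[18] M. Tomasetto, E. Arnone, and L. M. Sangalli, *Modeling anisotropy and non-stationarity through physics-informed spatial regression*, Environmetrics, 35 (2024).

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
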